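# Tight Approximability of Ring-All-Reduce Scheduling with Prescribed GPUs and Communication Contention

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Ji, Rajan and Liu introduced a model in which ring-all-reduce (RAR) training jobs slow each other down on shared servers. For jobs with at most $k$ GPUs, slowdown at most $\varphi$ and exact time estimates, they state an approximation ratio of $k\varphi$ for the makespan. Their hardness bound, obtained by prescribing the GPUs of each job, is below $\log k$. We prove matching bounds for the problem with prescribed GPUs. Our lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

i) For one fixed contention function allowed by the model, a staircase growing between $p$ and $O(p\log p)$, the best ratio is $\Theta(k\varphi)$ for all $k\ge2$ and $\varphi\ge1$.

ii) For every contention function and servers of at most $\sigma$ GPUs, a randomized algorithm achieves ratio $O(k(1+\log\sigma/\log k))$.

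iii) For linear contention, this ratio is optimal up to a constant factor for all large $k$ and all $\sigma\le2^k$.

The case without contention shows that, for large $k$, the chromatic index of $k$-uniform hypergraphs is hard to approximate within $\Omega(k)$.

## 1 Introduction

**Background and Motivation:** An RAR job holds all its GPUs at once and advances at the speed of its most congested link. Two such jobs can therefore interfere in two ways. If they need the same GPU, one must wait. If they only share a server, both may run, but more slowly.

Yu et al. [1] model both effects. Let $k$ (their $n_g$) bound the number of GPUs per job, and let $\varphi$ bound the factor by which a job's execution time can vary. With exact time estimates, their Theorem 5 states the ratio $k\varphi$ for a scheduler that chooses placements and starting times. Their Theorem 1 states hardness of order $\log k/2^{\sqrt{\log\log k}}$. Its reduction gives each job a single admissible set of GPUs and makes no use of contention.

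We study the setting of that reduction, in which each job's GPUs are *prescribed*. This is also the problem that remains once any placement rule has been applied. List scheduling achieves $k\varphi$ here, and we ask whether each factor, and their product, is necessary. Our lower bounds extend to formulations in which the input may restrict the admissible placements. They do not cover the variant in which every job may use any GPUs.

**Technical Challenges:** *First*, hardness of set packing does not imply hardness of scheduling. A good packing leaves most sets unused, whereas a schedule must run every job. *Second*, the two kinds of interference tend to cancel, since jobs that wait for GPUs create no contention. *Third*, an algorithm must respect different contention tolerances on up to $k$ servers per job, without preemption and with arbitrary job lengths.

**Our Contributions:** Let $\sigma$ bound the number of GPUs per server. Let $f(p)$ be the factor by which communication slows down when $p$ jobs contend. All results concern prescribed GPUs, and lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ unless stated otherwise.

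- For large $k$, the problem is hard to approximate within $\Omega(k)$, even with unit jobs and no contention (Theorem 4).
- For one fixed staircase function $f_*$, it is hard within $\Omega(k\varphi)$ for all $k\ge2$ and $\varphi\ge1$ (Theorem 7). Hence no guarantee in terms of $k$ and $\varphi$ that holds for every $f$ can beat list scheduling by more than a constant factor.
- For linear $f$ and unrestricted $\sigma$ and $\varphi$, every constant ratio is NP-hard, already for $k=2$ (Corollary 8).
- For every $f$, there is a randomized $O(k(1+\log\sigma/\log k))$-approximation (Theorem 13). For linear $f$, this is optimal up to a constant when $k$ is large and $\sigma\le2^k$ (Theorem 10). By comparison, $k\varphi$ can be of order $k\sigma$ for linear $f$.

Section 2 reviews related work, and Section 3 states the external results we use. Section 4 defines the problem. Section 5 presents the constructions and the algorithm, Section 6 analyzes them, and Section 7 concludes.

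## 2 Related Work

Without contention, our problem is the scheduling of multiprocessor tasks on dedicated processors [2]. For unit jobs it is hypergraph edge coloring. The strongest earlier lower bound in terms of $k$ that we know of is $k^{1-\varepsilon}$, inherited from graph coloring. Arndt et al. [3] state it for coloring the intersection of $k$ partition matroids, with $k$ polynomial in the input size. Theorem 4 gives $\Omega(k)$ for every large fixed $k$, using a randomized reduction.

The closest work concerns $k$-set packing. Lee, Svensson and Thiery [4] proved hardness $k/(12+\varepsilon)$. Hajiaghayi and Mittal [5] and Hu et al. [6] recently located the threshold at $(1/4+o(1))k$. These theorems concern one large matching, while we need a partition into matchings. We use the line gadget of [4], repeated over several coordinates, and random sparsification as in [4, 7, 8]. The partition comes from the covering idea of Feige and Kilian [9], in the color-permuting form of Feige et al. [10].

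Our amplification by $\varphi$ adapts the arc-graph argument of Harner and Entringer [11], which Wrochna and Živný [12] used for hardness of coloring. Job-dependent tolerances also arise in bin packing with fragile objects [13] and in matching with pair-dependent bounds [14], where each job occupies a single machine. The local-lemma step of our algorithm follows the idea of frugal coloring [15], extended to jobs of different lengths.

## 3 Hardness and Probabilistic Tools: A Primer

Logarithms have base 2. We use four published results.

**Fact A** [10]. For some $\varepsilon>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least an $\varepsilon$ fraction of the edges monochromatic.

**Fact B** (parallel repetition [16]). If a two-prover game has value at most $1-\varepsilon$, its $r$-fold repetition has value at most $2^{-\gamma r}$. Here $\gamma\in(0,1]$ depends only on $\varepsilon$ and the alphabet sizes.

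**Fact C** (Khot [17]; see also [18]). For every sufficiently large $K$ there is a constant $\Lambda$ such that, on graphs of maximum degree at most $\Lambda$, it is NP-hard to distinguish chromatic number at most $K$ from chromatic number at least $K^{(\log K)/25}$.

**Fact D** (Moser and Tardos [19]). Consider finitely many events determined by independent variables. Suppose numbers $x(A)\in(0,1)$ satisfy $\Pr[A]\le x(A)\prod_{A'}(1-x(A'))$, where $A'$ ranges over the other events that share a variable with $A$. Then repeatedly resampling the variables of an occurring event reaches an outcome in which no event occurs. The expected number of resamplings is at most $\sum_A x(A)/(1-x(A))$.

## 4 System Model and Problem Formulation

### 4.1 System Model

**1) Jobs and servers:** The GPUs are partitioned into servers of size at most $\sigma$. Each job has a prescribed nonempty set of at most $k$ GPUs, where $k\ge2$. A job is *split* if it uses more than one server. A schedule gives each job $j$ a half-open time interval $I_j$. Jobs that share a GPU must receive disjoint intervals.

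**2) Contention:** Let $n_s(t)$ be the number of split jobs running on server $s$ at time $t$. The contention $p_j(t)$ of a split job is the maximum of $n_s(t)$ over its servers. For other jobs we put $p_j(t)=1$. At constant contention $p$, job $j$ takes time
$$\rho_j(p)=a_j+b_jf(p),\qquad a_j>0,\quad b_j\ge0,$$
where $f$ is increasing and $f(1)=1$. A schedule must satisfy
$$\int_{I_j}\frac{dt}{\rho_j(p_j(t))}\ge1\quad\text{for every job } j.$$
Allowing an inequality is harmless, because releasing a finished job can only speed up the others.

This is the model of [1, Section 4.1] in continuous time, with their constant $\xi_1$ set to 1. The term $a_j$ collects computation and overhead, and $b_j$ is the uncontended communication time. We call $f$ *linear* if $f(p)=p+\alpha(p-1)$ with $\alpha\ge0$, which is the example given in [1]. For linear $f$, the ratio $f(p)/p$ is nondecreasing.

**3) Slowdown:** An instance has *slowdown at most $\varphi$* if $\rho_j(p)\le\varphi\rho_j(1)$ for every job $j$ and every $p$ up to the size of the largest server that $j$ uses. A job's execution times in any two schedules then differ by a factor of at most $\varphi$. Our lower bounds therefore also hold with $\varphi$ defined as in [1].

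### 4.2 Problem Statement

The goal is to minimize the makespan, whose optimum we denote by $\mathrm{OPT}$. The argument of [1, Lemma 3] gives the following baseline.

**Proposition 1.** *List scheduling has ratio $k\varphi$.*

*Proof.* Start a waiting job whenever all its GPUs are free. Each GPU is busy for at most $\varphi\sum_j\rho_j(1)\le\varphi\,\mathrm{OPT}$ time, where the sum is over its jobs. Until the last job finishes, one of that job's GPUs is always busy. ∎

We call a ratio *hard* if no randomized polynomial-time algorithm achieves it unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In lower bounds, $k$, $\varphi$ and $\sigma$ are fixed whenever they are restricted. All reductions start from a SAT formula, and YES and NO refer to its satisfiability.

## 5 Solution Approach

**1) Basic Idea:** We first obtain a gap of $\Omega(k)$ from GPU conflicts alone. We then replicate jobs with very different multiplicities. Even a small fraction of a heavily replicated job overwhelms a lightly replicated job on the same server. Contention therefore persists when GPU conflicts keep most jobs waiting, and the two gaps multiply.

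**2) A Sparse Constraint System:** Consider a bipartite multigraph whose vertices are variables and whose edges are constraints. An *option* is a constraint together with a pair of labels that satisfies it. Two options *disagree* if they give different labels to a common variable. In particular, distinct options of one constraint disagree. A set of options is *consistent* if no two of them disagree.

**Lemma 2.** *There is an absolute integer $C\ge1$ such that, for every integer $\Delta\ge2$, there are an integer $D\le\Delta^C$ and a randomized polynomial-time reduction with the following properties. It outputs a system of maximum degree at most $\Delta$, with at most $D$ labels per variable and exactly $D$ options per constraint. With probability at least $4/5$, the system has $m\ge1$ constraints and:*

- *YES: the options can be partitioned into $D$ consistent sets;*
- *NO: every consistent set has at most $Cm/\Delta$ options.*

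*Proof.* Take a graph from Fact A. Create a variable for each vertex, labeled by a color. Create a variable for each edge, labeled by one of the six proper colorings of its ends. Each incidence gives a constraint that requires agreement. In the NO case, this game has value at most $1-\varepsilon/2$.

Repeat the game $r$ times, where $r$ is the least integer such that the bound $\delta=2^{-\gamma r}$ of Fact B is at most $\Delta^{-2}$. Each constraint now has $D=6^r\le\Delta^{3+6/\gamma}$ options. In the YES case, fix a proper coloring and permute its colors independently in the $r$ coordinates. The resulting $D$ assignments use every option exactly once.

Let $n_0$ be the number of constraints in the repeated game. Replace each variable $x$ by $40\deg(x)$ clones. Draw $\Delta n_0$ independent samples, each a uniform constraint placed on uniform clones of its two variables. Delete every sample that has an endpoint of degree above $\Delta$. The YES property survives, since clones can inherit labels.

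A given clone lies in a given sample with probability $1/(40n_0)$. By Markov's inequality, a sample is deleted with probability at most $2/40$. Applying the inequality again, $m\ge\Delta n_0/2$ with probability at least $9/10$.

In the NO case, fix a labeling of the clones. It satisfies each sample with probability at most $\delta$, because choosing a random clone of each variable gives a labeling of the repeated game. Put $C_1=\lceil500/\gamma\rceil$. The probability that it satisfies at least $C_1n_0$ samples is at most
$$\binom{\Delta n_0}{C_1n_0}\delta^{C_1n_0}\le(\Delta\delta)^{C_1n_0}\le\delta^{C_1n_0/2}\le2^{-250rn_0}.$$
There are $80n_0$ clones, and so at most $2^{240rn_0}$ labelings. Except with probability $2^{-10}$, every consistent set thus has fewer than $C_1n_0$ options. Take $C=2C_1$. ∎

**3) From Constraints to GPUs:** The next lemma applies the gadget of [4] to each coordinate of a label.

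**Lemma 3.** *Let $d\ge2$ and $D\le d^{2C}$. Consider a set of constraints in which every variable occurs at most $d$ times. Their options can be given sets of at most $8Cd$ GPUs, so that two distinct options share a GPU exactly when they disagree.*

*Proof.* Choose a prime $q\in[d,2d]$ and encode the labels of each variable as distinct vectors in $\mathbb F_q^{2C}$. At each variable $x$, number the constraints by distinct elements of $\mathbb F_q$. An option that gives $x$ the label $a$, and whose constraint has number $i$ at $x$, receives the GPUs
$$\{(x,c,z,a_cz+i): 1\le c\le 2C,\ z\in\mathbb F_q\}.$$
Over its two variables, it receives $4Cq\le8Cd$ GPUs.

If two options disagree at $x$, then in some coordinate $c$ their lines have different slopes, and so they meet. Distinct options that do not disagree belong to different constraints. At any common variable, their lines are parallel and distinct in every coordinate. ∎

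From now on, $d=\lfloor k/(16C)\rfloor$, and $k_0$ is a sufficiently large absolute constant.

**Theorem 4 (No Contention).** *There is an absolute $c>0$ such that, for every $k\ge k_0$, ratio $ck$ is hard for unit jobs with $\sigma=1$. The same holds for the chromatic index of $k$-partite $k$-uniform hypergraphs.*

*Proof.* Apply Lemmas 2 and 3 with $\Delta=d$, and put $g=d/C\ge1$. We obtain a family $\mathcal F$ of $N=mD$ sets, each of size at most $k/2$, such that
$$\begin{aligned}&\text{YES: }\mathcal F\text{ is a union of }D\text{ matchings};\\&\text{NO: every matching has at most }N/(gD)\text{ sets}.\end{aligned}\tag{1}$$
Make each set a unit job and each GPU its own server. The makespan and the chromatic index are at most $D$ in the YES case and at least $gD$ in the NO case.

Group the GPUs of Lemma 3 by the side of their variable and by their second and third coordinates. Each set has exactly one element in each group. Padding with private elements makes the hypergraph $k$-partite and $k$-uniform. ∎

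**4) Construction A (Bounded Slowdown):** Let $p^\uparrow$ be the least factorial that is at least $p$, and define
$$f_*(p)=p^\uparrow+1-1/p.$$
This function is strictly increasing, with $f_*(1)=1$ and $p\le f_*(p)\le p(\log p+2)+1$.

Fix $k\ge2$ and an integer $\varphi\ge1$. If $k\ge k_0$, take $\mathcal F$ from the proof of Theorem 4. Otherwise let $\mathcal F$ consist of one empty set, with $N=D=g=1$. In both cases (1) holds, the sets have size at most $k-2$, and $g=\Omega(k)$. The numbers $D$ and $g$ depend only on $k$.

For a power of two $K$, put
$$h=8\log K,\qquad T_0=\varphi ghD/8,\qquad Q=\lceil4T_0\rceil.$$
Since $2^Q\le K^{8\varphi gD}$, we can fix $K$ so large that Fact C applies and $2^Q<K^{(\log K)/25}$. Let $G$ be the graph that Fact C produces from the same SAT formula.

Let $i_0$ be the least integer with $i_0\ge8\varphi\Lambda Q^2$ and $i_0!\ge2\Lambda N$. By greedy coloring, give each vertex $v$ a rank $i_v\in\{i_0,\dots,i_0+\Lambda\}$ so that neighbors have different ranks. Orient each edge toward the higher rank.

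Create a server $s_v$ for each vertex $v$. For each arc $(u,v)$, do the following.

1. Create $M_u=\lfloor(i_u+1)!/(2\Lambda N)\rfloor$ disjoint copies of $\mathcal F$ on new single-GPU servers.
2. Extend each set of each copy by two new GPUs, one on $s_u$ and one on $s_v$.
3. For each extended set, create $h$ identical jobs on it, with
$$\rho(p)=1+(\varphi-1)\frac{f_*(p)}{f_*((i_v+1)!)}.$$

The numbers $\Lambda$ and $Q$ are constants. Hence $(i_0+\Lambda+1)!=O(N\log^{O(1)}(2N))$, and the construction has polynomial size.

**5) Construction B (Bounded Servers):** Let $f(p)/p$ be nondecreasing, $k\ge k_0$ and $1\le\sigma\le2^k$. Put
$$H=1+\Big\lfloor\frac{\log\sigma}{16C\log k}\Big\rfloor,\qquad\Delta=dH.$$
Take the system of Lemma 2 for this $\Delta$, and put $B=D\Delta^3$. As $k$ is large, $H\le d$, so $D\le d^{2C}$. By König's edge-coloring theorem, the constraints can be divided into *levels* $0,\dots,H-1$, each of maximum degree at most $d$.

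For level $\ell$, create $B^\ell$ disjoint copies of the gadget of Lemma 3, on single-GPU servers. Each option of that level yields one job in each copy, with
$$\rho(p)=1+f(p)/f(dB^\ell).$$

Write labels as strings of $L=\lceil\log D\rceil$ bits. Create a server for each variable $x$, each pair of levels $\ell<\ell'$, each position $b\le L$ and each bit $z$. The following jobs each receive a private GPU on this server:

- every level-$\ell$ job that gives $x$ a label with bit $z$ at position $b$;
- every level-$\ell'$ job that gives $x$ a label with bit $1-z$ at position $b$.

Thus *jobs of different levels share a server exactly when their options disagree*.

**6) Algorithm Description:** The algorithm gives each job a *tolerance* $\theta_j$ and keeps its contention at most $\theta_j$. It starts from the following linear program, with variables $x_{jp}\ge0$ for $1\le p\le\sigma$:
$$\begin{aligned}\min\ T\quad\text{subject to}\quad&\textstyle\sum_px_{jp}=1&&\text{for each job }j,\\&\textstyle\sum_{j\text{ uses }e}\sum_px_{jp}\rho_j(p)\le T&&\text{for each GPU }e,\\&\textstyle\sum_{\text{split }j\text{ on }s}\sum_px_{jp}\rho_j(p)/p\le T&&\text{for each server }s.\end{aligned}\tag{2}$$

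**Algorithm 1.** Let $\mu=\lceil k^{1/3}\rceil\ge2$.

1. Solve (2), and rescale time so that its optimum is $1/4$.
2. For each job, choose a tolerance $\theta_j$ and a reserved length $P_j$ by Lemma 11.
3. Put the non-split jobs and the jobs with $\theta_j\le2$ in class 0. Put every other job in the class $i\ge1$ for which $3\mu^{i-1}\le\theta_j<3\mu^i$.
4. List-schedule class 0, allowing one split job per server at a time.
5. For each class $i\ge1$ and each server, distribute the class's jobs on that server among $\mu^{i-1}$ *lanes*, always choosing a lane of least total length. Schedule the class by Lemma 12, with at most three jobs per lane at a time.
6. Run the classes one after another.

## 6 Performance Analysis

The analysis has three parts:

1) Lemmas 5 and 6 give the gap $\Omega(k\varphi)$ for Construction A.
2) Lemma 9 gives the gap $\Omega(kH)$ for Construction B.
3) Lemmas 11 and 12 give the matching ratio for Algorithm 1.

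### 6.1 The Product $k\varphi$ Is Necessary

In Construction A, the arcs leaving $v$ place at most $(i_v+1)!/2$ GPUs on $s_v$. The arcs entering $v$ place at most $i_v!/2$ there, because their tails have smaller rank. So $s_v$ has at most $(i_v+1)!$ GPUs. In particular, for an arc $(u,v)$, the server $s_u$ has at most $i_v!$ GPUs.

A job of the arc $(u,v)$ thus uses only servers of size at most $(i_v+1)!$. For $p$ in this range we have $1\le\rho(p)\le\varphi$, so the slowdown is at most $\varphi$. The definition of $f_*$ and the bound $i_v\ge2\varphi$ also give
$$\rho(p)\le2\ \text{ if }p\le i_v!,\qquad\rho(p)\ge\varphi/2\ \text{ if }p>i_v!.\tag{3}$$

**Lemma 5 (Completeness).** *In the YES case, Construction A has $\mathrm{OPT}\le16hD$.*

*Proof.* There are $K$ subsets of $\{1,\dots,8h\}$ such that $|A\setminus A'|\ge h$ for every ordered pair of them. Indeed, for two uniformly random subsets the difference has mean size $2h$. By the Chernoff bound, it is smaller than $h$ with probability at most $e^{-h/4}<K^{-2}$. Use a proper $K$-coloring of $G$ to give each vertex $v$ one of these subsets, $A_v$.

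The schedule has $8h$ rounds of length $2D$. Each arc $(u,v)$ selects $h$ rounds from $A_u\setminus A_v$. In a selected round, each of its copies runs one job per set. It does so one matching at a time, with two time units per matching.

No arc leaving $v$ uses such a round, so at most $i_v!$ jobs run on $s_v$. The same bound always holds on $s_u$. By (3), every job finishes in its allotted time. ∎

**Lemma 6 (Soundness).** *In the NO case, Construction A has $\mathrm{OPT}\ge T_0$.*

*Proof.* Suppose a schedule has makespan $T<T_0$. Cover $[0,T_0)$ by $Q$ consecutive cells of length $1/4$. The *core* of a job is the union of the cells contained in its interval. Every interval has length at least 1. Its core is therefore nonempty, and omits at most $1/2$ unit of its time. There are at most $Q^2$ possible cores.

Call a core *popular at $v$* if more than $i_v!$ jobs on $s_v$ have that core. Let $Z_v$ be the union of the cores that are popular at $v$. Then $n_{s_v}(t)>i_v!$ throughout $Z_v$.

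The sets $Z_v$ take at most $2^Q$ values, which is less than the chromatic number of $G$. Hence some arc $(u,v)$ has $Z_u=Z_v$. The number of jobs of this arc is
$$hNM_u\ge\frac{(i_u+1)!}{4\Lambda}\ge2Q^2\,i_u!.$$
All of them use $s_u$, so at most $Q^2i_u!$ of them have a core that is not popular at $u$. At least half of them therefore have their core inside $Z_u=Z_v$.

Since $\rho\ge1$, such a job does at most half of its work outside its core. By (3), its rate inside the core is at most $2/\varphi$. So it runs for at least $\varphi/4$ time.

Some copy of $\mathcal F$ on this arc contains at least $hN/2$ such jobs. Jobs of that copy that run together come from distinct, pairwise disjoint sets. By (1), at most $N/(gD)$ of them run at once. Therefore
$$T\cdot\frac N{gD}\ge\frac{hN}2\cdot\frac\varphi4.$$
This says $T\ge T_0$, a contradiction. ∎

**Theorem 7 (Optimality of $k\varphi$).** *There is an absolute $c>0$ such that, for $f=f_*$ and all $k\ge2$ and $\varphi\ge1$, ratio $ck\varphi$ is hard on instances with at most $k$ prescribed GPUs per job and slowdown at most $\varphi$.*

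*Proof.* Round $\varphi$ down to an integer, losing a factor of at most 2. Lemmas 5 and 6 give the gap $T_0/(16hD)=g\varphi/128$, and $g=\Omega(k)$. ∎

**Corollary 8.** *Let $f(p)/p$ be nondecreasing and $k=2$. If $\sigma$ and $\varphi$ are unrestricted, every constant ratio is NP-hard.*

*Proof.* For $k=2$, Construction A is deterministic. Treat $\varphi$ as a free integer parameter, and replace the durations by $\rho(p)=1+f(p)/f(i_v!)$. The proof of Lemma 5 is unchanged.

In Lemma 6, call a core popular at $v$ when more than $\varphi\, i_v!$ jobs on $s_v$ have it. Jobs of arcs entering $v$ then have $\rho\ge\varphi$ throughout $Z_v$. The choice of $i_0$ gives $hNM_u\ge2\varphi Q^2i_u!$, so the counting argument still applies. The gap is again $\varphi/128$. ∎

**Remark 1.** The staircase shape of $f_*$ serves only to cap the slowdown at $\varphi$. Theorem 7 makes no claim that $k\varphi$ is optimal for linear $f$.

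### 6.2 A Lower Bound in Terms of Server Size

**Lemma 9.** *Construction B has at most $k$ GPUs per job and at most $\sigma$ GPUs per server. In the YES case, $\mathrm{OPT}\le2D$. In the NO case, $\mathrm{OPT}\ge D\Delta/(C+2)$.*

*Proof.* *Sizes.* A job has at most $8Cd\le k/2$ gadget GPUs. Since $L\le2C\log k$ and $\log\sigma\le k$, it has $2(H-1)L\le k/4$ other GPUs. If $H=1$, every server has one GPU. If $H\ge2$, we use $B\le k^{8C}$ to bound each server's size by
$$2dDB^{H-1}\le B^H\le k^{16C(H-1)}\le\sigma.$$

*YES.* Process the $D$ consistent sets in turn, running all copies of the options of one set together. These jobs share no GPU, and each server hosts running jobs of only one level. A consistent set has at most one option per constraint. So a level-$\ell$ job has contention at most $dB^\ell$, and it finishes within two time units.

*NO.* Give each level-$\ell$ job the weight $B^{-\ell}$. The total weight is $mD$. We show that, at any instant, the weighted sum of the jobs' rates is at most $(C+2)m/\Delta$. Integrating over time then gives the claim.

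Every rate is at most 1. Let $y_o$ be the fraction of the copies of option $o$ that are running. Each gadget copy runs at most one option per constraint, so $\sum_oy_o\le m$. Call $o$ *heavy* if $y_o\ge1/(D\Delta)$. We distinguish three kinds of options.

(i) Options that are not heavy contribute at most $mD/(D\Delta)=m/\Delta$ in total.

(ii) Suppose a heavy option of level $\ell$ disagrees with a heavy option of a higher level. Its running jobs have contention at least $B^{\ell+1}/(D\Delta)\ge\Delta\cdot dB^\ell$. As $f(p)/p$ is nondecreasing, their rates are at most $1/\Delta$. Such options contribute at most $m/\Delta$ in total.

(iii) Let $R$ be the set of remaining options. Choose one gadget copy uniformly at random in each level, and keep the options of $R$ that are running in the chosen copies. Kept options of the same level do not disagree, by Lemma 3. Kept options of different levels do not disagree, by the definition of $R$. The kept set is thus consistent, and its expected size $\sum_{o\in R}y_o$ is at most $Cm/\Delta$. ∎

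**Theorem 10 (Server-Size Lower Bound).** *There is an absolute $c>0$ with the following property. If $f(p)/p$ is nondecreasing, $k\ge k_0$ and $1\le\sigma\le2^k$, then ratio $ck(1+\log\sigma/\log k)$ is hard.*

*Proof.* Lemma 9 gives the gap $dH/(2C+4)$, and $H\ge(1+\log\sigma/\log k)/(32C)$. ∎

### 6.3 The Matching Upper Bound

**Lemma 11 (Tolerances).** *The optimum of (2) is at most $\mathrm{OPT}$. After scaling it to $1/4$, we can compute tolerances $\theta_j\in\{1,\dots,\sigma\}$ and lengths $P_j\in\{1,\frac12,\frac14,\dots\}$ with $P_j\ge\rho_j(\theta_j)$, such that for every GPU $e$ and every server $s$,*
$$\sum_{j\text{ uses }e}P_j\le1,\qquad\sum_{\text{split }j\text{ on }s}P_j/\theta_j\le1.$$

*Proof.* Take any schedule in which jobs are released on completion. Let $x_{jp}$ be the fraction of job $j$'s work that is done at contention $p$. The job spends $x_{jp}\rho_j(p)$ time at that contention, so the GPU constraints hold with $T$ equal to the makespan.

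Each split job running on $s$ has $p_j(t)\ge n_s(t)$. The sum of $1/p_j(t)$ over these jobs is thus at most 1. Integrating over time gives the server constraints.

Now take an optimal solution of (2). Put $U_j=\sum_px_{jp}\rho_j(p)$ and $V_j=\sum_px_{jp}\rho_j(p)/p$. Under the weights $x_{jp}$, the quantity $\rho_j(p)/U_j+\rho_j(p)/(pV_j)$ has mean 2. So some $\theta_j$ satisfies both $\rho_j(\theta_j)\le2U_j$ and $\rho_j(\theta_j)/\theta_j\le2V_j$. Rounding $\rho_j(\theta_j)$ up to a power of two loses at most another factor of 2. ∎

The *load* of a GPU or a lane is the total length of its jobs.

**Lemma 12 (Lane Scheduling).** *Suppose each job has a length in $\{1,\frac12,\frac14,\dots\}$ and uses at most $k$ GPUs and at most $k$ lanes. Suppose GPU loads are at most 1, and lane loads are at most an integer $\lambda$ with $\lambda^3\le512k$. Then, in expected polynomial time, we can schedule the jobs without preemption within time $W=512k$, with at most one job per GPU and at most three jobs per lane at any time.*

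*Proof.* We place the jobs in phases, in decreasing order of length. In the phase for length $P$, call the jobs of that length *current*, and divide $[0,W)$ into *slots* of length $P$. Each current job will occupy one slot. An earlier job either covers a slot or is disjoint from it.

A lane is *closed* at the times when at least two of its placed jobs run. We maintain the following invariant: a phase with $n$ current jobs on a lane closes at most $\lceil n/\lambda\rceil$ new slots of that lane. Writing $n_P$ for this number $n$ in phase $P$, the lane's total closed time is at most
$$\sum_P\Big(P+\frac{n_PP}{\lambda}\Big)\le2+1=3.$$

*Random placement.* A slot is *available* to a current job if the earlier jobs neither use any of its GPUs there nor close any of its lanes there. At most $k+3k\le W/2$ time is unavailable. Let each current job choose an available slot uniformly and independently. Given the position of any other job $i$, earlier or current, a current job overlaps $i$ with probability at most $2P_i/W$.

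On each lane, divide the $n$ current jobs into $\lceil n/\lambda\rceil$ groups of size at most $\lambda$. There is one bad event for each choice of jobs in each of the following cases.

(a) Two current jobs with a common GPU choose the same slot.

(b) Three current jobs with a common lane choose the same slot.

(c) Job $j$ overlaps $i$, and job $j'$ overlaps $i'$. Here $j$ and $j'$ lie in one group of a lane, $i$ and $i'$ are earlier or current jobs of that lane, and no current job occurs twice among $j,i,j',i'$. The order of the two pairs is immaterial.

*Avoiding the bad events.* Put $\beta=2\lambda/W$. Fix a current job, and sum the probabilities of the events that involve it. Type (a) contributes at most $2k/W$, and type (b) at most $k\beta^2$.

In type (c), the two overlaps depend on disjoint sets of random choices, so they are independent. Fix one of the job's lanes.

- If the job plays the role of $j$, summing over $i$, $j'$ and $i'$ gives at most $\beta\cdot\lambda\cdot\beta$.
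- If it plays the role of $i$, then $j$ has the same length as $i$. The sum over $j$ is thus at most $\beta$, and the total is again at most $\lambda\beta^2$.

The full sum is therefore at most
$$\frac{2k}W+3k\lambda\beta^2=\frac{2k}W+\frac{12k\lambda^3}{W^2}\le\frac{14}{512}<\frac1{32}.$$
An event involves at most four current jobs. So the events that share a variable with it have total probability below $1/8$. After discarding events of probability zero, Fact D applies with $x(A)=2\Pr[A]$.

There are polynomially many events, and a job's available time is a union of polynomially many intervals. We thus find a placement with no bad event in expected polynomial time.

*Feasibility and the invariant.* Availability and the absence of (a) exclude GPU conflicts. A slot chosen by a current job holds at most one earlier job on each of that job's lanes. By the absence of (b), it holds at most two current jobs on each lane.

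Finally, every newly closed slot of a lane contains a current job $j$ that overlaps another job $i$ of the lane. Charge the slot to the group of $j$. A current job occupies only one slot, so two slots charged to the same group would form an event of type (c). Each group is thus charged at most once, which proves the invariant. ∎

**Theorem 13 (Approximation Ratio).** *For every increasing $f$, Algorithm 1 runs in expected polynomial time and returns a schedule of makespan*
$$O\Big(k\Big(1+\frac{\log\sigma}{\log k}\Big)\Big)\cdot\mathrm{OPT}.$$
*Here $k$ and $\sigma$ may be part of the input, with the GPUs and the values $\rho_j(p)$ listed explicitly.*

*Proof.* In class 0, each GPU has load at most 1. By Lemma 11, the split jobs of this class on any server have total length at most 2. Until a job finishes, one of its GPUs or servers is occupied. So the class ends by time $k+2k$.

In class $i\ge1$, Lemma 11 bounds the total length on each server by $3\mu^i$. Each lane therefore has load at most $3\mu+1\le4\mu$. As $(4\mu)^3\le512k$, Lemma 12 applies with $\lambda=4\mu$. Every server then runs at most $3\mu^{i-1}$ jobs at once. This is within the tolerance of every job in the class, so each job finishes in its reserved interval.

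There are at most $1+3\log\sigma/\log k$ nonempty classes with $i\ge1$, and each takes time at most $512k$. Since $\mathrm{OPT}\ge1/4$ after scaling, the bound follows. ∎

## 7 Conclusion

We studied RAR scheduling with prescribed GPUs. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $k\varphi$ is optimal up to a constant factor among guarantees that hold for every contention function of [1]. For linear contention, the optimal ratio in terms of server size is $\Theta(k(1+\log\sigma/\log k))$ when $k$ is large and $\sigma\le2^k$.

We have not optimized the constants, and those in the lower bounds depend on the exponent in parallel repetition. Two questions remain open for linear contention: the optimal ratio when $\sigma>2^k$, and the optimal ratio in terms of $k$ and $\varphi$ alone.
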